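# LEARNING A PLANAR VECTOR FIELD FROM ONE LONG NOISY TRAJECTORY: THE EXACT MINIMAX EXPONENT FOR SMOOTHNESS 1 < β ≤ 2

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We ask how accurately an autonomous vector field in the plane can be learned from one long trajectory. The field lies in a Hölder ball of order $\beta$, and the trajectory stays in the unit disc. It is observed at $n$ independent uniform times, with the mean sampling rate and the Gaussian noise level held fixed. For $1<\beta\le2$, we prove that the minimax mean squared error of the field along the trajectory is

$$n^{-\gamma+o(1)},\qquad \gamma=\frac{\beta(\beta-1)}{\beta^2+2\beta-1}.$$

Recovering the trajectory has the same exponent. For fields with Lipschitz Jacobian it equals $2/7$. The lower bound holds for every $\beta>1$ and uses no chaos: each revolution of a spiral is delayed independently in a tree of slow channels. The upper bound uses a two-stage estimator based on exhaustive search. We also show that if the error is instead integrated over a fixed region, no polynomial rate is possible for any $\beta>1$, even when the trajectory covers that region with polynomially small gaps.

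## 1 INTRODUCTION

An autonomous system

$$\dot x(t)=f(x(t)) \tag{1}$$

has the same velocity whenever it revisits a state. A long trajectory therefore measures the same part of $f$ many times, and one may hope to average away observation noise by waiting. The difficulty is that the learner does not know exactly which state produced each observation.

Neural Autonomous Differential Equations (NADE; Anonymous, 2026) learn $f$ in two stages. They smooth the trajectory and then regress its derivative on the state. The method is intended for long trajectories and is scored by vector-field error along them. Three of its four main benchmarks are planar. Its theory gives consistency for parametric models on a fixed time interval, without a rate, and a systematic treatment of noise, sampling density and coverage is left open.

We study how far any method can go in the planar, long-trajectory setting. Planar flows have zero entropy, so one might expect the squared-error rate $n^{-\beta/(\beta+2)}$ that is optimal under favorable sampling designs (Schötz, 2024; Schötz & Siebel, 2024). At a fixed sampling rate, the true rate is polynomially slower for every $\beta>1$.

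### 1.1 Our approach and contributions

The obstruction is timing. For $\beta=2$ the count goes roughly as follows. The unit square has room for $P^2$ cells of side $1/P$ in which the speed is $P^{-2}$. A tree of channels leads to any cell and back in time about $P$. Each cell holds $\sqrt P$ lanes whose crossing times can be changed independently by a constant. A trajectory of duration $T=P^{7/2}$ can thus make $P^{5/2}$ revolutions with unrelated delays. Each revolution also spends unit time in a fast region, where the delays blur the field. The resulting error is about $1/P=T^{-2/7}$.

In the model of Section 3.1, our contributions are:

1. a lower bound $n^{-\gamma-o(1)}$ for the field and for the trajectory, for every $\beta>1$;
2. a description of any planar trajectory, for $1<\beta\le2$, by about $T^{1-\gamma}$ bits at mean squared error about $T^{-\gamma}$, with no assumption on equilibria or periodic orbits;
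3. a two-stage estimator that attains the exponent $\gamma$ for $1<\beta\le2$;
4. a proof that dense coverage of a region gives no polynomial rate on that region.

Section 2 reviews earlier work. Section 3 defines the model and the estimator, and Section 4 states the results. Section 5 constructs the hard systems, and Section 6 discusses limitations. The remaining proofs are in the appendices.

## 2 Background and Related Work

**Two-stage estimation.** Smoothing followed by derivative regression goes back at least to Varah (1982). Gugushvili & Klaassen (2012) prove root-$n$ consistency for parametric fields on a fixed interval. Our second stage uses integration by parts, as do Brunel et al. (2014).

**Minimax theory for ODEs.** The closest results are those of Schötz (2024) and Schötz & Siebel (2024). They obtain the planar rate $n^{-\beta/(\beta+2)}$, up to logarithms, on a covered domain when the sampling step $\Delta$ shrinks suitably. For long trajectories, the upper bound contains the term $(\Delta\log n)^{2\beta/(2\beta+3)}$, which does not vanish at fixed $\Delta$. The lower bound is polynomial in the coverage gap. Theorem 4.4 shows that, in our fixed-rate model, the error on a covered domain admits no polynomial bound. Henneuse (2025) treats many trajectories with random initial states.

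**Complexity of trajectories.** Zhu & Mirzaei (2020) bound covering numbers of ODE solution classes on a fixed interval. Polynomial entropy counts the long orbits of a single system (Labrousse, 2013). Hauseux & Le Roux (2017) control it for planar flows by adjusting transition times, an idea related to our delays. Our problem requires a count over all fields in a Hölder ball, and the norm constraint determines the exponent.

**Wider related work.** Lalley (1999) shows that Gaussian noise prevents consistent recovery of hyperbolic chaotic orbits. That random shifts hide high frequencies is known from shifted-curve models (Bigot & Gadat, 2010) and from moment matching in multi-reference alignment (Bandeira et al., 2017). We produce such shifts inside one deterministic planar orbit. The upper bound borrows slowly varying metrics (Hörmander, 1983) and near-critical counting in the spirit of Yomdin (1983). It also uses the principle that simple curves have short itinerary descriptions (Erickson & Nayyeri, 2013).

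## 3 Two-Stage Learning from a Long Trajectory

### 3.1 Observation Model

For $\beta>1$, let $\mathcal F_\beta$ consist of the fields $f:\mathbb R^2\to\mathbb R^2$ with the following bounds. Derivatives of orders $0,\dots,\lceil\beta\rceil-1$ have operator norm at most one. The last of them is Hölder with exponent $\beta-\lceil\beta\rceil+1$ and constant one. A pair $(f,x)$ is *admissible* if $f\in\mathcal F_\beta$ and $x$ solves (1) in the closed unit disc on $[0,T]$.

Fix $\Delta,\sigma>0$ and put $T=n\Delta$. We observe $(t_i,Y_i)_{i\le n}$, where

$$t_i\sim\mathrm{Unif}[0,T],\qquad Y_i=x(t_i)+\sigma Z_i,\qquad Z_i\sim N(0,I_2),$$

and all $t_i,Z_i$ are independent. Irregular times avoid the aliasing caused by a regular grid (Schötz & Siebel, 2024).

With $\|g\|^2=T^{-1}\int_0^T|g|^2dt$, define

$$\mathcal R_{\rm vec}=\inf_{\hat f}\sup_{(f,x)}\mathbb E\|\hat f\circ x-f\circ x\|^2,\qquad
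\mathcal R_{\rm traj}=\inf_{\hat x}\sup_{(f,x)}\mathbb E\|\hat x-x\|^2.$$

The infima range over all estimators and the suprema over admissible pairs. The first loss is the time-averaged form of NADE's $\mathrm{MSE}_{\rm vec}$. Constants may depend on $\beta,\Delta,\sigma$, and $\tilde O$ also hides powers of $\log T$.

### 3.2 Recovery of the Trajectory

Let $1<\beta\le2$, and let $\mathcal X_T$ be the finite set of admissible trajectories given by Theorem 4.2 below. We take $\hat x$ to be a least-squares fit in $\mathcal X_T$ to the observations with $i\le n/2$.

### 3.3 Regression for the Velocity Field

Let $\mathcal G\subset\mathcal F_\beta$ be a smallest $\zeta$-net in the supremum norm on the unit disc, where $\zeta^2=n^{-\beta/(2\beta+1)}$. Put $w(t)=\min\{1,t,T-t\}$. We take $\hat f$ to minimize

$$\mathcal L(g)=\frac1T\int_0^Tw\,|g(\hat x)|^2dt+\frac{2}{\lceil n/2\rceil}\sum_{i>n/2}Y_i\cdot\big(w\,g(\hat x)\big)'(t_i) \tag{2}$$

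over $g\in\mathcal G$. Integration by parts shows that (2) regresses the true velocity on the fitted state, without differentiating the data.

## 4 Theoretical Analysis

Throughout, $\gamma=\beta(\beta-1)/(\beta^2+2\beta-1)$.

**Theorem 4.1 (Lower bound).** *For every $\beta>1$ and $\kappa>0$, and all sufficiently large $n$,*

$$\min\{\mathcal R_{\rm vec},\mathcal R_{\rm traj}\}\ge n^{-\gamma-\kappa}.$$

*This remains true when the initial state is known and $f$ is restricted to $\mathcal F_\beta\cap C^\infty$.*

**Theorem 4.2 (Compression of planar trajectories).** *Let $1<\beta\le2$ and let $T$ be large. There is a set $\mathcal X_T$ of admissible trajectories with $\log|\mathcal X_T|=\tilde O(T^{1-\gamma})$ such that every admissible $x$ satisfies*

$$\min_{y\in\mathcal X_T}\|x-y\|^2=\tilde O(T^{-\gamma}).$$

**Theorem 4.3 (Exact exponent).** *Let $1<\beta\le2$. Uniformly over admissible pairs, the estimators of Section 3 satisfy*

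$$\mathbb E\|\hat x-x\|^2+\mathbb E\|\hat f\circ x-f\circ x\|^2=\tilde O(n^{-\gamma}).$$

*Hence both $\mathcal R_{\rm vec}$ and $\mathcal R_{\rm traj}$ equal $n^{-\gamma+o(1)}$.*

These losses give little weight to regions that are crossed quickly. That weighting is necessary for a polynomial rate.

**Theorem 4.4 (Coverage does not suffice).** *Let $\beta>1$. There is a fixed annular sector $\Omega$ with the following property. For every $\kappa>0$, all sufficiently large $n$ and every estimator $\hat f$, some admissible pair satisfies*

$$\mathbb E\int_\Omega|\hat f-f|^2\ge n^{-\kappa},$$

*although its trajectory passes within $n^{-(1-\gamma)/2}$ of every point of $\Omega$.*

Since $\gamma\to0$ as $\beta\downarrow1$, Theorem 4.1 also excludes any polynomial rate over the unit ball of Lipschitz planar fields, even for the error along the trajectory.

## 5 Hard Planar Systems

Fix $\beta>1$ and an integer $k\ge3$, and put $\rho=1/(2k)$. Constants here and in Appendix A may depend on $k$.

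We use two elementary facts. A function whose $j$th derivatives are $O(s^{\beta-j})$ for $0\le j\le\lceil\beta\rceil$, with $s\le1$, has bounded $C^\beta$ norm. The Hölder seminorm of a sum of functions with disjoint supports is at most twice the largest of their seminorms.

### 5.1 A Tree of Slow Channels

Let $S=[-1,2]^2$. Place $k^2$ disjoint squares $S_j=c_j+\rho S$, $0\le j<k^2$, in its interior. The *normalized coordinates* on $S_j$ are $(z-c_j)/\rho$.

**Lemma 5.1.** *There is a smooth nonvanishing field $g$ on $S$ that equals $e_1$ near $\partial S$ and $\rho^\beta e_1$ near each $S_j$. Its orbit entering the left side at height $y$ leaves the right side at height $y$. This orbit meets $S_j$ exactly when $k^2y-j\in[-1,2]$, and then crosses it once, at that normalized height.*

*Proof.* Take squares $Q_j$ of side $3/k^2$ with height ranges $[(j-1)/k^2,(j+2)/k^2]$. Placing them in four columns according to $j\bmod4$ makes them disjoint.

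There is a diffeomorphism of $S$, equal to the identity near $\partial S$, that agrees near each $Q_j$ with the dilation and translation onto $S_j$. To obtain it, shrink the squares, slide them one at a time along paths avoiding the others, and enlarge them. Each motion is generated by a cut-off affine field.

Push $e_1$ forward by this diffeomorphism. Multiplying by a suitable positive function gives the prescribed speeds. □

Set $g_0=e_1$. Define $g_J$ to equal $g$ outside the $S_j$ and $\rho^\beta g_{J-1}((z-c_j)/\rho)$ on $S_j$. Then $g_J-e_1$ is a sum of functions $\rho^{l\beta}(g-e_1)((z-c)/\rho^l)$ whose derivatives have disjoint supports. Its $C^\beta$ norm is therefore bounded uniformly in $J$.

Call the squares of generation $J$ *leaves*. The *core* of a leaf is the part with normalized coordinates in $[0,1]^2$. Put

$$r=\rho^J,\qquad P=r^{1-\beta},\qquad L=\lfloor P^{1/\beta}\rfloor,\qquad N=k^{2J}L.$$

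The orbit at height $y_i=(i-\frac12)/N$, $1\le i\le N$, crosses exactly one core, and takes time $P$ to do so. Each core receives $L$ of these orbits, on equally spaced horizontal lanes.

An orbit visits at most $4^l$ squares of generation $l$. In each of them it spends time $O(\rho^{l(1-\beta)})$ outside the next generation. During that time its $j$th derivative is $O(\rho^{l+jl(\beta-1)})$. Since $4\rho^2<1$, every crossing of $S$ satisfies

$$\text{duration}=O(4^JP),\qquad \sup|x^{(j)}|+\int|x^{(j)}|^2dt=O_j(1)\quad(j\ge1). \tag{3}$$

### 5.2 A Spiral with Independent Delays

Fix a smooth bump $b\ge0$, supported in $[\frac14,\frac34]$, with integral one. On the cylinder $(\vartheta,y)\in(\mathbb R/8\mathbb Z)\times\mathbb R$, define $f_0$ as follows:

- on $[-3,0]\times[-1,2]$ and on $[1,4]\times[-1,2]$, use translates of $g_J$;
- for $4\le\vartheta\le5$, use $(1,b(\vartheta-4)/N)$;
- elsewhere, including on $\Omega=[0,1]^2$, use $e_1$.

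The orbit $x_0$ from $(-3,y_1)$ makes its $i$th revolution at height $y_i$. In that revolution, let $a_i,c_i,d_i$ be the times at which it enters the first core, $\Omega$, and the second core. Put $\Psi(s)=\int_{-\infty}^sb$ and

$$\Psi_i(t)=\Psi\big((t-a_i)/P\big)-\Psi\big((t-d_i)/P\big).$$

For delays $\xi\in[0,1]^N$, a sign $\varsigma\in\{-1,0,1\}$ and a frequency $K$, define

$$x_{\xi,\varsigma}(t)=x_0\Big(t-\sum_i\xi_i\Psi_i(t)+\varsigma K^{-\beta-1}\sum_i b(y_i)\,b(t-c_i-\xi_i)\cos K(t-c_i-\xi_i)\Big). \tag{4}$$

The first core delays revolution $i$ by $\xi_i$, and the second core cancels the delay.

**Lemma 5.2.** *For large $P$ and $K$, the path (4) is an orbit of a smooth field with uniformly bounded $C^\beta$ norm. On $\Omega$, this field does not depend on $\xi$ and equals*

$$f^\varsigma=\big[1-\varsigma K^{-\beta}b(y)b(\vartheta)\sin K\vartheta+O(K^{-\beta-1})\big]e_1. \tag{5}$$

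*Proof.* Suppose $|\psi|,|\psi'|\le\frac18$ and $\psi'$ is supported in $[\frac14,\frac34]$. The path $u=s+\psi(s)$ has speed $V(u)=1+\psi'(s(u))$, and $V-1$ is supported in $[\frac18,\frac78]$.

In the two cores of revolution $i$, take $\psi=-\xi_i\Psi/P$ and $\psi=-\xi_i(1-\Psi)/P$, respectively. Then $V-1=O(1/P)$ in every $C^j$. In normalized coordinates $(u,v)$, multiply $f_0$ by

$$1+\chi(L(v-v_i))\,(V(u)-1).$$

Here $v_i$ is the lane height, and $\chi$ is a fixed bump supported in $(-\frac12,\frac12)$ with $\chi(0)=1$. These perturbations have disjoint supports. Their $j$th derivatives in the original coordinates are $O(r^\beta P^{-1}(L/r)^j)=O((r/L)^{\beta-j})$.

On $\Omega$, use the field $Ve_1$ obtained from $\psi(s)=\varsigma K^{-\beta-1}b(y)b(s)\cos Ks$. In the variables $(Ks,Ky)$, all derivatives of $K\psi$ are $O(K^{-\beta})$. The inverse function theorem then bounds the $j$th derivatives of $V-1$ by $O(K^{j-\beta})$. Finally, $s(\vartheta)=\vartheta+O(K^{-\beta-1})$ gives (5). □

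To obtain admissible pairs, embed $\{-3\le y\le4\}$ in the unit disc by fixed polar coordinates. Cut the fields off outside $-2\le y\le3$ and multiply them by a small constant. This changes $\Delta$, distances and the bounds in (3) only by constant factors, so we suppress it in the notation. The image of $\Omega$ is the sector in Theorem 4.4.

## 6 Discussion and Limitations

Repeated visits help a learner only when they can be aligned in time. Section 5 shows that a smooth planar field can disturb this alignment on every revolution. Theorem 4.3 shows that, for $1<\beta\le2$, no other planar behavior forces a worse exponent. It also shows that separating trajectory recovery from field regression costs nothing in the exponent, provided the first stage shares information across revolutions.

**Limitations.** For $\beta>2$ we prove the lower bound with exponent $\gamma$, but our upper bound remains $\tilde O(n^{-2/7})$. The estimator searches exponentially large sets and is not a practical training method. The hard fields depend on $n$, so the results do not predict the error on a fixed benchmark. We do not determine the factor $n^{o(1)}$.

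## A Proofs of Theorems 4.1 and 4.4

By (3), the $N$ revolutions take time at most $C4^JPN$. Choose the largest $J$ for which this is at most $T$, so that $T\asymp4^JPN$. The time interval occupied by each revolution is the same for all paths (4), and all these paths coincide afterwards. As $T\to\infty$,

$$\frac{\log(T/N)}{\log T}\longrightarrow\gamma_k=\frac{(\beta-1)\log 2k+\log4}{(\beta-1)(1+1/\beta)\log2k+2\log k+\log4}. \tag{6}$$

Moreover, $\gamma_k\to\gamma$ as $k\to\infty$.

**The trajectory.** Take $\varsigma=0$ and $\xi\in\{0,\xi_*\}^N$, with $\xi_*$ a small constant. Changing $\xi_i$ changes only revolution $i$. The squared $L^2(dt)$ distance is $O(\xi_*^2)$ by (3), and it is at least $c\xi_*^2$ because of the passage through $\Omega$. The Kullback–Leibler divergence equals this squared distance divided by $2\sigma^2\Delta$. Assouad's lemma (Tsybakov, 2009, Chapter 2) gives $\mathcal R_{\rm traj}\gtrsim N/T$.

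**The field.** Fix an integer $\ell\ge1$, on which constants may now depend. Under either sign $\varsigma=\pm1$, draw $\xi_i=\pi B_i/K$ with independent $B_i\sim\mathrm{Bin}(\ell,\frac12)$. Revolution $i$ then follows $X_i(t;\xi_i,\varsigma(-1)^{B_i})$, where

$$X_i(t;\xi,e)=x_0\big(t-\xi\Psi_i(t)+eK^{-\beta-1}b(y_i)b(t-c_i-\xi)\cos K(t-c_i)\big).$$

The argument of $x_0$ has bounded $\xi$-derivatives of every fixed positive order. It maps the time interval of the revolution onto itself, with $t$-derivative in $[\frac12,2]$. By (3), the functions $\partial_\xi^jX_i$, $1\le j\le\ell$, are uniformly bounded in both $L^\infty$ and $L^2(dt)$.

Condition on the observation times. Let $p_{\xi,e}$ be the Gaussian density of the observations in revolution $i$, and let $v_j$ be the $j$th $\xi$-derivative of its mean vector. A mixed directional derivative of this density has $L^1$ norm at most a constant times the product of the lengths of the directions, in any dimension. The chain rule gives

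$$\|\partial_\xi^\ell p_{\xi,e}\|_{L^1}\lesssim1+\sum_{j\le\ell}|v_j|^\ell.$$

As a function of the random times, $|v_j|^2$ is a sum of independent bounded nonnegative variables with total mean $O(1)$. Its moments of every fixed order are therefore $O(1)$.

The conditional densities of revolution $i$ under the two signs differ by

$$2^{-\ell}\sum_{j=0}^\ell\binom\ell j(-1)^j\big(p_{\pi j/K,+}-p_{\pi j/K,-}\big).$$

This is an $\ell$th finite difference with step $\pi/K$, so its expected $L^1$ norm is $O(K^{-\ell})$. Given the times, the revolutions are independent. The two laws of the full data thus have total variation distance $O(NK^{-\ell})$. Taking $K=CN^{1/\ell}$ makes it at most $\frac12$.

For every $\xi$, the field loss is at least a constant times

$$\frac1T\sum_{i=1}^N\int_0^1|\hat f-f^\varsigma|^2(\vartheta,y_i)\,d\vartheta.$$

By (5), the squared distance between $f^+$ and $f^-$ in this seminorm is at least $cK^{-2\beta}N/T$. In $L^2(\Omega)$ it is at least $cK^{-2\beta}$. Le Cam's two-point bound, applied to the two mixtures, gives

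$$\mathcal R_{\rm vec}\gtrsim\frac NT\,N^{-2\beta/\ell},\qquad
\inf_{\hat f}\sup_{\xi,\varsigma}\mathbb E\int_\Omega|\hat f-f|^2\gtrsim N^{-2\beta/\ell}.$$

Every trajectory in the family passes within $O(1/N)$ of every point of $\Omega$. Taking $k$ and $\ell$ large and using (6) proves both theorems. □

## B Proof of Theorem 4.2

Notation in this appendix is independent of Section 5. Put

$$\alpha=\beta-1,\quad P=T^\gamma,\quad M=P^{2/\alpha},\quad\eta=P^{-1/\beta},\quad\varepsilon=\eta^\alpha,\quad N=M/\eta.$$

Then $NP=T$ and $\eta\varepsilon=1/P$. Fix an admissible pair and extend $x$ to all times as a solution of (1).

We describe, using $\tilde O(N)$ bits, a function $\tilde x$ with $\int_0^T|\tilde x-x|^2=\tilde O(N)$. Choosing one admissible trajectory for each description that occurs then proves the theorem.

The description does not integrate an approximate field, which could amplify errors exponentially. It records the order in which $x$ crosses certain transversals. From this it recovers the gaps between crossings, then their positions, and finally their times.

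### B.1 Adapted boxes

For $f(z)\ne0$, $A=Df(z)$ and $\mu>0$, define

$$|\xi|_z^2=|\xi|^2+\mu^{-2}|A\xi|^2,\quad\lambda=\mu+|A|,\quad R=(\mu^2/\lambda)^{1/\alpha},\quad r=|f(z)|_z/\mu,$$

$$H=\max\{|\operatorname{tr}A|/\mu,\ |\det A|/\mu^2,\ r/R\}.$$

The function $\mu\mapsto\mu H$ is positive, continuous and nonincreasing, and $H\le1$ at $\mu=2$. So there is a unique $\mu=\mu(z)\in(0,2]$ with $H=1$. We use this value from now on, and set $B(z,c)=\{z':|z'-z|_z\le c\,r(z)\}$. These boxes have three properties.

**(G1)** We have $|\xi|\le|\xi|_z\le(\lambda/\mu)|\xi|$ and $r\le R\le\mu^{1/\alpha}$. The unit ball of $|\cdot|_z$ has area comparable to $\mu/\lambda$, because $\det(I+A^\top A/\mu^2)\asymp\lambda^2/\mu^2$.

**(G2)** For $\varrho\in\{r,R\}$, consider the rescaled field $F(\xi)=f(z+\varrho\xi)/(\mu\varrho)$ in the norm $|\cdot|_z$. It satisfies $|F(0)|=r/\varrho$ and $|DF(0)|\le3$, and $DF$ is $\alpha$-Hölder with constant at most one. The second bound follows from $A^2=(\operatorname{tr}A)A-(\det A)I$. The third follows from (G1) and $R^\alpha\lambda/\mu^2=1$.

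**(G3)** For small $c$ and $z'\in B(z,c)$, the values of $\mu$, $r$ and the norm at $z'$ are $1+O(c^\alpha)$ times those at $z$. Indeed, $|Df(z')-A|\le c^\alpha\mu^2/\lambda$ and $|f(z')-f(z)|_z\le4c|f(z)|_z$. At fixed $\mu$, the norm and $H$ therefore change by factors $1+O(c^\alpha)$. Monotonicity of $\mu H$ gives the claim for $\mu(z')$, and the other claims follow.

Fix a sufficiently small constant $\delta$. In a given set, choose points $z_i$ successively, each outside the earlier boxes $B(z_j,\delta)$. Call the result a *greedy family*. By (G3), the boxes $B(z_i,\delta/3)$ are disjoint. By comparing areas, each $B(z,10\delta)$ meets only $O(1)$ of the boxes $B(z_i,10\delta)$.

For $q\ge2$, let $Z_q$ be the set of points in the unit disc whose forward and backward orbits each reach speed at least $q^{-\beta/\alpha}$ within time $q$.

**Lemma B.1.** *On $Z_q$ we have $\mu\ge1/(6q)$. Every greedy family in $Z_q$ satisfies*

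$$\sum_i\mu(z_i)^{1/\alpha-1}\lesssim q^{\beta/\alpha}\log^2q.$$

*Proof.* If $\mu<1/(6q)$, then (G2) keeps the orbit in $B(z,1)$ for time $q$. Its speed there is at most $5\mu^{\beta/\alpha}<q^{-\beta/\alpha}$, so $z\notin Z_q$.

There are thus $O(\log^2q)$ dyadic classes for $(\mu,\lambda)$. Fix one. It suffices to show that it contains $O(\mu^{-2/\alpha}(\mu q)^{\beta/\alpha})$ points of the family.

We use the following estimate. If $DF$ has bounded $\alpha$-Hölder constant and $\Lambda\lesssim1$, then within a bounded disc,

$$\operatorname{area}\{|F|\le v,\ |DF|\ge\Lambda\}\lesssim v\Lambda^{-\beta/\alpha}. \tag{7}$$

To prove it, divide the disc into squares of side $s=c\Lambda^{1/\alpha}$. On each square meeting the set, some partial derivative of a component of $F$ has constant sign and size at least $c'\Lambda$. That square contributes $O(sv/\Lambda)$, and there are $O(s^{-2})$ squares.

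*Step 1: large ellipses.* Cover the points of the class greedily by ellipses $\{|z-z_0|_{z_0}\le R(z_0)\}$ centered at such points. Points of the class at distance $O(R)$ have comparable norms. The ellipses therefore become disjoint after shrinking by a constant, and each then has area at least $cR^2\mu/\lambda$.

On these ellipses $|f|\lesssim\mu R$. Their union has area $O(\mu R\lambda^{-\beta/\alpha})$. This follows from (7) if $\lambda/\mu$ is large, and otherwise the bound is of constant order and holds trivially. Hence the number of ellipses is $O(\lambda^{-1/\alpha}/R)=O(\mu^{-2/\alpha})$.

*Step 2: moderate speeds.* Rescale one ellipse by (G2) with $\varrho=R$, treating its norm as Euclidean. Put $Q=2+\mu(z_0)q\asymp\mu q$ and $v_0=Q^{-\beta/\alpha}$. We must show that the ellipse contains $O(1/v_0)$ of our points.

A point with $|F|=v$ has $r\asymp Rv$, so its box $B(z,\delta/3)$ contains a rescaled disc of radius $cv$. Only $O(1)$ points have $v$ above a small constant. At every other point $r<R$, so the trace or determinant term attains $H=1$. There $DF$ has bounded norm and spectral radius bounded below.

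By (7), there are $O(1/v)$ such points with $|F|\asymp v$. For any fixed $c_1>0$, the points with $|F|\ge c_1v_0$ thus number $O(1/v_0)$. Call the remaining points *deep*.

*Step 3: deep points.* At a deep point $\xi$, put $A=DF(\xi)$ and $D=|\det A|$. For one choice of sign,

$$|e^{\pm tA}|\le Ce^{CDt}\qquad(t\ge0).$$

This is immediate if $D$ is bounded below. For small $D$, the eigenvalues are real and separated, their spectral projections are bounded, and the smaller one is $O(D)$. We then choose the sign for which the larger one contracts.

In that time direction, the orbit reaches rescaled speed $v_0$ within rescaled time $Q$. Until it first does so, it stays within $Qv_0=Q^{-1/\alpha}$ of $\xi$. Its velocity therefore satisfies $V'=\pm(A+O(1/Q))V$. Gronwall's inequality gives

$$|F(\xi)|\ge v_0e^{-C(1+DQ)}. \tag{8}$$

By choosing $c_1$ small, we make $DQ$ exceed any prescribed constant at all deep points.

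By (7), the deep points are covered by $O(Q^{1/\alpha})$ discs of radius $Q^{-1/\alpha}$ centered at deep points. On the double of such a disc, $DF$ differs from its central value by $O(1/Q)$. This is small compared with the least singular value at the center, which is at least $cD$. So $F$ is injective there, with $|\det DF|\asymp D$.

The set $\{|F|\lesssim v\}$ in that disc consequently has area $O(v^2/D)$. Each dyadic speed range contains $O(1/D)$ of our points, and (8) allows only $O(DQ)$ ranges. The total is $O(Q^{1+1/\alpha})=O(1/v_0)$. □

### B.2 Sections and steps

By Lemma B.1, a greedy family in $Z_P$ terminates, and its boxes $B(z_i,\delta)$ then cover $Z_P$. Use the coordinates of (G2) with $\varrho=r$, choosing an orthonormal basis with $F(0)=e_1$. On $B(z_i,100\delta)$, the rescaled field is $e_1+O(\delta^\alpha)$.

Draw the two segments $\{\pm2\delta\}\times[-2\delta,2\delta]$. An orbit through $B(z_i,\delta)$ crosses one beforehand and the other afterwards. These crossings are at most $5\delta/\mu(z_i)$ apart in time, and between them the orbit stays in $B(z_i,3\delta)$.

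Remove from each segment its intersections with earlier segments. This leaves $O(1)$ intervals per box, all disjoint, which we call *sections*. A section $a$ from box $i$ carries its rescaled coordinate $u$ and the numbers

$$\tau_a=1/\mu(z_i)\in[\tfrac12,6P],\qquad\omega_a=(P/\tau_a)^{1/\alpha-1}\gtrsim1.$$

Applying Lemma B.1 to covers of $Z_P$ and $Z_q$, and using (G3), gives

$$\sum_a\omega_a=\tilde O(M),\qquad\sum_{a\cap Z_q\ne\emptyset}\omega_a=\tilde O\big(M(q/P)^{\beta/\alpha}\big)\quad(2\le q\lesssim P). \tag{9}$$

In particular, there are $\tilde O(M)$ sections.

Call the following subintervals of $[0,T]$ *rests*:

- the maximal intervals of length at least $P$ on which $|\dot x|\le P^{-\beta/\alpha}$;
- the longest initial and final intervals on which $x$ has diameter at most $P^{-1/\alpha}$.

There are $O(N)$ rests. On their union, a step function with $O(N)$ pieces approximates $x$ within $P^{-1/\alpha}$, with integrated squared error $O(N)$.

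If $t\in[0,T]$ lies in no rest, then $x(t)\in Z_P$. Indeed, any maximal slow interval containing $t$ is shorter than $P$. It cannot reach $0$ or $T$, so the threshold speed is attained at both of its ends.

Let $t_s$ be the successive times at which $x$ crosses a section. Write $a_s$ for the section and $u_s$ for the coordinate. *Step* $s$ is the interval $[t_s,t_{s+1})$. It is *active* if it contains a time of $[0,T]$ outside the rests. We keep all crossings from the start of the first active step to the end of the last, and regard the final crossing as an inactive step.

Active steps form $O(N)$ runs and cover all times outside the rests. An active step lasts at most $6\delta\tau_{a_s}$. Each crossing spends time at least $c\tau_{a_s}$ in the corresponding box $B(z_i,10\delta)$, so bounded overlap gives

$$\sum_s\tau_{a_s}=O(T). \tag{10}$$

Suppose an active step goes from $a$ to $b$. By (G3), the line containing $b$ is nearby and uniformly transversal in the coordinates of $a$. By (G2) and the implicit function theorem, the orbit from any coordinate $u$ on the segment containing $a$ hits this line locally at time $\tau_a\theta_{ab}(u)$ and coordinate $h_{ab}(u)$. Both functions have bounded $C^{1,\alpha}$ norm, and $|h_{ab}'|\asymp1$. Each $a$ has $O(1)$ possible $b$.

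### B.3 The order of crossings

We use the standard transversal lemma behind the Poincaré–Bendixson theorem (Perko, 2001, §3.7). Successive crossings of a transversal segment are monotone along it. If two successive crossing points are distinct, the orbit arc and the segment between them form a Jordan curve that separates the earlier orbit from the later orbit. We orient each coordinate $u$ so that it is nondecreasing in time.

Let $\nu(s)$ be the next crossing of $a_s$. Then $\nu$ is increasing where it is defined. Otherwise we would have $s<s'<\nu(s')<\nu(s)$. The connected section $a_s$ would avoid the Jordan curve from $s'$ to $\nu(s')$ while meeting both of its sides. If that arc is closed instead, it is the entire orbit and must meet $a_s$, which is again a contradiction.

Split the crossings greedily into *rounds*, starting a new round when a section would repeat. Then $\nu(s)$, if defined, lies in the round after that of $s$. To see this, note that a further round begins at $\nu(s')$ for some $s'>s$, and $\nu(s)<\nu(s')$.

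Each section thus occurs in a consecutive range of rounds, and neighboring rounds order their common sections identically. By inserting sections as they first appear, we obtain one linear order compatible with every round. Label the sections $1,2,\dots$ in this order. The first and last round of each label now determine the whole itinerary.

For active $s$, let $s^+$ be the next active step on the same section. Call an active step $s$ *good* if $s+1$ is active, $s^+$ exists, and $(s+1)^+=s^++1$. Other active steps are *bad*.

**Lemma B.2.** *There are $\tilde O(N)$ bad steps.*

*Proof.* Call $s$ special if one of the following holds: $s$ or $s+1$ is the last crossing of its section; $\nu(s+1)\ne\nu(s)+1$; or exactly one of $s,s+1$ is active. In the second case, monotonicity of $\nu$ makes $\nu(s)+1$ the first crossing of its section. So there are $\tilde O(N)$ special indices.

For active $s$, follow the chain $s,\nu(s),\nu^2(s),\dots$ up to $s^+$, or to its end if $s^+$ does not exist. If no member is special, then $s^+$ exists and $\nu^j(s+1)=\nu^j(s)+1$ along the chain. Moreover, $\nu^j(s+1)$ is active exactly when $\nu^j(s)$ is. Hence $s$ is good. Each index belongs to at most two chains. □

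An *event* is a step that is bad, begins a run of active steps, or is the first or last crossing of its section. There are $\tilde O(N)$ events.

Let $W_k$ be the sum of $\tau_a$ over round $k$. Call round $k$ *regular* if $W_k\le P$ and rounds $k-1,k,k+1$ have the same sections and consist of good steps. An irregular round containing an active step either has $W_k>P$ or is within one round of an event. By (10), there are $\tilde O(N)$ such rounds.

The *index* $m_k$ of a regular round is the largest power of two not exceeding $P/W_k$. Irregular rounds have index one. There are $O(\log T)$ possible indices, and (10) allows $O(mN)$ regular rounds of index $m$. Therefore

$$\sum_{k\text{ containing an active step}}m_k^{-1}=\tilde O(N). \tag{11}$$

**Lemma B.3.** *The integral of $|\dot x|^2$ over the active steps of one round is $O(1)$. The sections occurring in rounds of index $m$ satisfy $\sum\omega_a=\tilde O(M/m)$.*

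*Proof.* An active step from box $i$ contributes $O(\mu r^2)$ to the integral. By (G1) and $\lambda\le3$, this is at most a constant times the area of $B(z_i,\delta/3)$. These boxes are disjoint and lie in a bounded region. Each is used $O(1)$ times per round, which proves the first claim.

For $m=1$, the second claim follows from (9). Otherwise let $k$ be a regular round of index $m$. Each of rounds $k\pm1$ contains a full arc from some crossing $s$ to $\nu(s)$, of duration $O(P/m)$. This arc contains a time $t\in[0,T]$ outside the rests.

By the transversal lemma, either $x([0,t])$ or $x([t,T])$ lies in the convex hull of the arc. The same is true if the arc is closed. Since $t$ is in neither the initial nor the final rest, the arc has diameter greater than $P^{-1/\alpha}$. Its speed is therefore at least $cmP^{-\beta/\alpha}$ somewhere.

All crossing points of round $k$ thus belong to $Z_q$ with $q=CPm^{-\alpha/\beta}$. Now apply (9). □

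### B.4 The description

Cut the runs of active steps after each bad step and at the boundaries of irregular rounds. Cut them further so that each resulting *block* has $\sum\tau_{a_s}\le CP$. By (10), $\tilde O(N)$ blocks suffice. All rounds meeting a given block have the same index.

We store the itinerary, the events, the blocks with their endpoint times, and the numbers $\tau_a$. Every stored real number has relative precision $T^{-10}$, and magnitudes below $e^{-T^2}$ are replaced by zero. Each item, together with its location, takes $O(\log T)$ bits. The effects of this rounding are $O(T^{-5})$, relative for gaps and absolute otherwise, apart from underflow errors of size $e^{-T^2+O(T)}$. Both are absorbed in the bounds below.

**Gaps.** For active $s$, let $G_s=u_{s^+}-u_s$, or zero if $s^+$ does not exist. If $s$ is good and goes from $a$ to $b$, the mean value theorem gives

$$G_{s+1}=G_se^{\varphi_s},\qquad\varphi_s=\log|h_{ab}'(\zeta_s)|,\qquad\zeta_s\in[u_s,u_{s^+}]. \tag{12}$$

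On each section, the points $\zeta_s$ are nondecreasing, with total increment $O(1)$.

Compare two collections of good steps that make the same transitions from the same distinct sections, with $\sum\tau_a\le W$. Let $d_a$ be the distance between their points $\zeta$ on section $a$. By Hölder's inequality, their sums of $\varphi$ differ by at most

$$C\sum_ad_a^\alpha\le C(W/P)^{1-\alpha}\Big(\sum_a\omega_ad_a\Big)^\alpha. \tag{13}$$

We first recover the gap $\Gamma_k$ at the start of each regular round. In a string of consecutive regular rounds of index $m$, (12) gives $\Gamma_{k+1}=\Gamma_ke^{S_k}$, where $S_k$ sums $\varphi$ over round $k$. Divide the string greedily into pieces of at most $m$ rounds, such that $\sum\omega_ad_a\le\eta/m$ relative to the first round of each piece.

There are $\tilde O(N)$ strings. For each $m$, the length restriction causes $O(N)$ cuts. By Lemma B.3, the other restriction causes $\tilde O((M/m)/(\eta/m))=\tilde O(N)$ cuts.

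Store $\Gamma_k$ and $S_k$ at the start of each piece. By (13), $S_k$ varies by $O(m^{\alpha-1}(\eta/m)^\alpha)=O(\varepsilon/m)$ within a piece. This determines every $\Gamma_k$ to relative error $O(\varepsilon)$.

Next we recover partial sums of $\varphi$ within rounds. Fix a dyadic interval $I$ of labels. The steps of a round with labels in $I$ are consecutive in time. Call the round *clean* for $I$ if it has such steps and they are all good. Two successive clean rounds are *linked* if $s\mapsto s^+$ is a bijection between their $I$-steps.

Successive clean rounds $k<k'$ are linked unless an $I$-step in rounds $k,\dots,k'$ is an event. Indeed, without an event these rounds have the same labels in $I$. An intermediate round is not clean and has no bad $I$-step, so it has an inactive one. It cannot also have an active one, since that would produce a bad step or the start of a run. Thus $s^+$ lies in round $k'$.

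Each event lies in $O(\log T)$ dyadic intervals and affects at most two successive pairs for each. So there are $\tilde O(N)$ strings of linked rounds over all $I$.

Consider the strings whose $I$-steps have $\sum\tau_a\le CP$ in each round. Store the sum of $\varphi$ over $I$ in the first round of the string. Store it again whenever $\sum_{a\in I}\omega_ad_a$, measured from the last stored round, exceeds $\eta$. By (9), this takes $\tilde O(N+M/\eta)=\tilde O(N)$ items. By (13), it determines all these sums within $O(\varepsilon)$.

Finally, store $G_s$ at the start of each block. For any active $s$, let $s_0$ be the later of the starts of its block and its round. We know $G_{s_0}$ to relative error $O(\varepsilon)$. The steps $s_0,\dots,s-1$ are good, and their label range splits into $O(\log T)$ dyadic intervals. Equation (12) therefore determines $G_s$ to relative error $\tilde O(\varepsilon)$.

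**Positions.** Let $m_a$ be the largest index of a round containing $a$, and put $\eta_a=\eta/m_a$. Lemma B.3 gives

$$\sum_a1/\eta_a=\tilde O(N). \tag{14}$$

Store $u_s$ at the first active step on each section $a$. Store it again whenever it has advanced by more than $\eta_a$. We recover the other active positions by adding the approximate gaps since the last stored value. The true gaps are nonnegative and sum to at most $\eta_a$, so

$$|\tilde u_s-u_s|=\tilde O(\eta_a\varepsilon)=\tilde O\big(1/(m_aP)\big).$$

We clip $\tilde u_s$ to the segment containing $a$.

**Times.** Store each $\theta_{ab}$ on a grid of mesh $\eta_a$, which (14) permits. Linear interpolation has error $O(\eta_a^\beta)\le O(\eta_a\varepsilon)$. The duration of an active step is thus known within $\tilde O(\tau_a/(m_aP))$. Clip its estimate to $[0,6\delta\tau_a]$.

Add these durations, starting from the stored initial time of each block. In a block of index $m$, every $m_a$ is at least $m$ and $\sum\tau_{a_s}\le CP$. The reconstructed times therefore satisfy

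$$|\tilde t_s-t_s|\le E,\qquad E=\tilde O(1/m). \tag{15}$$

**The path.** Let $X_a(u,\theta)$ be the point reached from coordinate $u$ after time $\theta\tau_a$, for $0\le\theta\le6\delta$. This map has bounded $C^{1,\alpha}$ norm. Store it on a grid of mesh $\eta^{1/2}$, using $\tilde O(M/\eta)=\tilde O(N)$ items in total. Its piecewise affine interpolant $\tilde X_a$ has error $O(\eta^{\beta/2})=O(P^{-1/2})$.

Within distance $E$ of a block endpoint, set $\tilde x=0$. This costs $\tilde O(1)$ in integrated squared error per block. Elsewhere in the block, define

$$\tilde x(t)=\tilde X_{a_s}\big(\tilde u_s,(t-\tilde t_s)/\tau_{a_s}\big),\qquad\tilde t_s\le t<\tilde t_{s+1}.$$

This point is within $O(P^{-1/2})$ of $x(t+t_s-\tilde t_s)$. By (15) and Cauchy–Schwarz,

$$|\tilde x(t)-x(t)|^2\lesssim P^{-1}+E\int_{t-E}^{t+E}|\dot x|^2.$$

The first term integrates to $O(T/P)=O(N)$. The second contributes $O(E^2\int_{\rm block}|\dot x|^2)$ per block. By Lemma B.3 and (11), these contributions sum to $\tilde O(N)$.

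All remaining times lie in rests, where we use the step function of Section B.2. The description has $\tilde O(N)$ bits and integrated squared error $\tilde O(N)$. □

## C Proof of Theorem 4.3

**First stage.** For $y\in\mathcal X_T$, the variable $|Y_i-y(t_i)|^2-|Y_i-x(t_i)|^2$ has mean $\|y-x\|^2$. It satisfies Bernstein's moment condition with variance parameter $O(\|y-x\|^2)$ and scale $O(1)$. Bernstein's inequality, a union bound and Theorem 4.2 give

$$\mathbb E\|\hat x-x\|^2\lesssim\min_{y\in\mathcal X_T}\|y-x\|^2+\frac{1+\log|\mathcal X_T|}{n}=\tilde O(n^{-\gamma}).$$

**Second stage.** Condition on the first half of the data. Since $w(0)=w(T)=0$, integration by parts gives

$$\mathbb E\mathcal L(g)=\frac1T\int_0^Tw\big(|g(\hat x)-\dot x|^2-|\dot x|^2\big)dt.$$

Because $\hat x$ is admissible, $|(w\,g(\hat x))'|\le2$. The summands in (2) are therefore sub-Gaussian with bounded parameter.

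The entropy bound for Hölder balls in two variables gives $\log|\mathcal G|=O(\zeta^{-2/\beta})$ (Kolmogorov & Tikhomirov, 1959). Hence the expected maximum of $|\mathcal L-\mathbb E\mathcal L|$ over $\mathcal G$ is $O(\zeta^{-1/\beta}n^{-1/2})=O(\zeta^2)$.

Compare $\hat f$ with an element of $\mathcal G$ within $\zeta$ of $f$. Since $\dot x=f(x)$ and $f$ is 1-Lipschitz,

$$\mathbb E\,\frac1T\int_0^Tw\,|\hat f(\hat x)-f(x)|^2dt\lesssim\mathbb E\|\hat x-x\|^2+\zeta^2.$$

Removing $w$ costs $O(1/T)$. Replacing $\hat f(\hat x)$ by $\hat f(x)$ costs a constant factor and $O(\|\hat x-x\|^2)$. Finally, $\beta/(2\beta+1)>\frac13>\frac27\ge\gamma$ for $1<\beta\le2$, so $\zeta^2\le n^{-\gamma}$. This proves the upper bounds, and Theorem 4.1 supplies the matching lower bounds. □
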